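# Fewer Rounds than Outcomes in Multinomial Logistic Bandits: The Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multinomial logistic bandit, an action in $\mathbb R^d$ triggers one of $K$ outcomes through a softmax model, and each outcome carries a known reward. Every outcome has its own unknown parameter, and existing guarantees are void until the horizon $T$ far exceeds $K$. We show that the problem can be solved before most outcomes have occurred even once. On any convex action set, with parameters of bounded norm, an $\varepsilon$-optimal action can be found in

$$\min\{K,\ \sqrt K/\varepsilon^2\}+1/\varepsilon^2$$

rounds, up to a factor $d^3$, logarithms and an arbitrarily small power of $d/\varepsilon$. We prove a matching lower bound, valid as soon as $d$ is any fixed power of $K$. For the cumulative regret we obtain a leading term $d\sqrt T$ and an additive term growing only like $K^{5/6}$, which cannot be reduced below $K^{3/4}$. The regret stops being linear at $T\approx\sqrt K$, and no earlier.

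## 1 Introduction

We study multinomial logistic (MNL) bandits with many outcomes. In round $t$ the learner picks $x_t\in\mathcal X\subset\mathbb R^d$ and sees an outcome $y_t\in[K]$ drawn from $p_{x_t}$, where

$$p_x(k)=\frac{\exp(\theta_k^\top x)}{\sum_{k'}\exp(\theta_{k'}^\top x)}$$

and $\theta_1,\dots,\theta_K\in\mathbb R^d$ are unknown. It earns $\rho_{y_t}$, for a known vector $\rho\in[0,1]^K$. With $f(x):=\rho^\top p_x$ and $f_*:=\max_{\mathcal X}f$, the regret is

$$\mathrm{Reg}_T:=\sum_{t=1}^T\big(f_*-f(x_t)\big).$$

What separates this model from the binary one is $K$, which is very large when outcomes are products in a catalogue, words, or next states. Since the $\theta_k$ are unrelated, it is natural to expect that each outcome must be seen at least once. We ask how many rounds are really needed.

**Related work.** For $K=2$, Faury et al. (2020) and Abeille et al. (2021) confined the worst-case inverse curvature $\kappa$ to a lower-order term. The latter obtained the rate $d\sqrt{T/\kappa_*}$, where $\kappa_*$ is the inverse curvature at the optimum. Amani and Thrampoulidis (2021) introduced the multinomial problem. Zhang and Sugiyama (2023) and Lee et al. (2024) improved the dependence on $K$, and He et al. (2026) reduced the computational cost.

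Our starting point is the paper of Boudart, Gaillard and Rudi (2025), who state upper and lower bounds with leading term $Rd\sqrt{KT/\kappa_*}$. Here $R=\|\rho\|_2$, and $R^2/\kappa_*$ is the variance of the optimal reward. This leaves the cost of many outcomes open on both sides. In their hard instances a reward in $[0,1]$ has variance $O(1/K)$, so the lower bound does not grow with $K$. Their algorithm, like the earlier ones, estimates all the $\theta_k$. Since $\kappa\ge K-1$, the resulting bounds say nothing for $T\le K$.

**Main contributions.** We determine how the sample complexity depends on $K$ and $\varepsilon$.

- An $\varepsilon$-optimal action can be found with the number of rounds given in the abstract. The same rounds suffice to estimate the reward of *every* action (Theorem 1).
- No algorithm does better (Theorem 3). For $\sqrt K\le T\ll K$ the optimal simple regret therefore scales as $K^{1/4}/\sqrt T$. It drops to $1/\sqrt T$ once $T\ge d^2K$.
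- The total cumulative regret caused by the outcomes is sublinear in their number (Theorem 2).

| Reference | Regret |
|---|---|
| Amani and Thrampoulidis (2021) | $RdK^{3/2}\sqrt T+\kappa d^2K^2$ |
| Zhang and Sugiyama (2023) | $RdK\sqrt T+\kappa d^2K^{3/2}$ |
| Lee et al. (2024) | $Rd\sqrt{KT}+\kappa d^2K^2$ |
| Boudart et al. (2025) | $Rd\sqrt{KT/\kappa_*}+\kappa d^2K^2$ |
| **Theorem 2** | $d\sqrt T+\min\{dK^{1/6}T^{2/3},\ d^{7/3}K^{5/6}\}$ |
| **Theorem 3 (lower bound)** | $\sqrt T+\min\{T,\ K^{1/4}\sqrt T,\ K^{3/4}\}$ |

*Table 1: Regret bounds, without logarithms, arbitrarily small powers, or factors depending on the parameter norm. The assumptions are compared in Section 2.*

The cumulative bounds agree on when learning starts, but we do not close the gap between $K^{3/4}$ and $K^{5/6}$. Our results are statistical: the algorithms enumerate a net of $\mathcal X$.

**Distribution testing and moment methods.** Extracting information from collisions among $\sqrt K$ samples goes back to uniformity testing (Goldreich and Ron, 2000; Paninski, 2008). Liu and Li (2022) and Diakonikolas and Kane (2024) learn positive mixtures by compressing moment tensors one degree at a time, at a cost polynomial in the number of components. Our Lemma 2 is inspired by that idea. It differs in compressing the actions rather than the components, so its cost does not depend on $K$. The lower bound builds on the hidden-direction construction of Diakonikolas, Kane and Stewart (2017).

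## 2 Problem Formulation

**Notations.** The letter $C$ denotes a universal constant that may change from line to line. A net of $\mathcal X$ is always a subset of $\mathcal X$. An action $x$ is $\varepsilon$-optimal if $f_*-f(x)\le\varepsilon$.

**Assumptions.**

- The set $\mathcal X$ is compact, convex and contained in the Euclidean unit ball.
- The vector $\rho\in[0,1]^K$ is known.
- We have $\max_k\|\theta_k\|_2\le S$ for a known $S\ge1$.

Earlier papers do not require convexity. They do bound the norm of the whole parameter matrix by $S$, which implies our third assumption and allows only $O(S^2)$ logits of order one. Our upper bounds cover such parameters, while our lower bound uses the larger class. We regard $S$ as a constant: a factor $e^{O(S)}$ multiplies all our terms, whereas earlier work confines it to the lower-order one.

**Normalisation.** For the upper bounds, fix $x_0\in\mathcal X$ and put $w_k:=Kp_{x_0}(k)$. Replace $\mathcal X$ by $(\mathcal X-x_0)/2$, each $\theta_k$ by $2(\theta_k-\sum_{k'}p_{x_0}(k')\theta_{k'})$, and $S$ by $4S$. Then $0\in\mathcal X$, the unknown weights satisfy $w_k\in[e^{-S},e^S]$ and $\sum_kw_k\theta_k=0$, and

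$$p_x(k)=\frac{w_ke^{\theta_k^\top x}}{KZ(x)},\qquad f(x)=\frac{Z_\rho(x)}{Z(x)}.$$

Here

$$Z(x):=\int e^{\theta^\top x}\,d\nu(\theta),\qquad Z_\rho(x):=\int e^{\theta^\top x}\,d\nu_\rho(\theta),$$

where $\nu:=\frac1K\sum_kw_k\delta_{\theta_k}$ is a probability measure and $\nu_\rho:=\frac1K\sum_k\rho_kw_k\delta_{\theta_k}\le\nu$. By Jensen's inequality $1\le Z\le e^S$, so $e^{-3S}\le Kp_x(k)\le e^{2S}$. The function $f$ is $S$-Lipschitz.

**Additional Notations.** We fix $u_1,\dots,u_{2d}\in\mathcal X$ such that each $x\in\mathcal X$ equals $\sum_lc_l(x)u_l$ with $\|c(x)\|_2\le1$ (Lemma 5).

## 3 Algorithm and Regret Analysis

The algorithm never learns an individual $\theta_k$. A first routine turns collisions between outcomes into noisy evaluations of $Z$ and $Z_\rho$. A second routine learns these two functions from a number of evaluations that does not depend on $K$.

### 3.1 Exploration Routine

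For $y\sim p_z$, let $m_0(z):=\mathbb E[w_y]$ and $m_1(z,v):=\mathbb E[w_y\theta_y^\top v]$. We have $m_0(z)Z(z)=\frac1K\sum_kw_k^2e^{\theta_k^\top z}$. Integrating the logarithmic derivative of this function along a segment, as in path sampling (Gelman and Meng, 1998), gives

$$Z(x)=\frac{m_0(0)}{m_0(x)}\exp\Big(\int_0^1\frac{m_1(sx,x)}{m_0(sx)}\,ds\Big).\tag{1}$$

It is therefore enough to have estimates of $w_k$ and $w_k\theta_k^\top v$ that are correct on average. They may be zero for almost all $k$.

Given an integer $L$, let $\omega$ be a signed measure on $[0,1/(8S)]$ with $\int P\,d\omega=P'(0)$ for all polynomials of degree at most $L$. By Markov's inequality for polynomials and the Hahn–Banach theorem, we can choose it with total variation $\Omega\le16SL^2$.

> **Algorithm 1: Reference sample.** Input: $n_0$ and $L$.
>
> 1. Play $0$ for $n_0$ rounds. Let $\hat w_k$ be $K/n_0$ times the number of occurrences of $k$.
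> 2. For each $l\le2d$ and $i\le n_0$, draw $s_{li}\sim|\omega|/\Omega$, play $s_{li}u_l$ and observe $y_{li}$.
> 3. Output $\hat w_k$ and $\hat t_k(v):=\frac{K\Omega}{n_0}\sum_{l,i}c_l(v)\,\frac{d\omega}{d|\omega|}(s_{li})\,\mathbf 1[y_{li}=k]$.

**Lemma 1.** *Let $\beta,\delta\in(0,1/2]$, $L=\lceil C(S+\log\frac{Kd}{\beta\delta})\rceil$, $\Lambda=e^{CS}L^C$ and $n_0\ge\Lambda d/\beta^2$. With probability at least $1-\delta$, the reference sample has the following property. For any $x\in\mathcal X$, the learner can spend at most $\Lambda(d+K/n_0)$ fresh rounds to produce $\hat Z(x),\hat Z_\rho(x)\in[-4e^{5S},4e^{5S}]$ whose means, given the reference sample, are within $\beta$ of $Z(x)$ and $Z_\rho(x)$.*

The proof is in Appendix A.

### 3.2 Learning Routine

Polynomial regression of $Z$ would need a number of features superpolynomial in $d$. We avoid this by using the positivity of $\nu$.

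Fix a degree $J$, a threshold $\lambda\in(0,1]$ and a distribution $\pi$ on $\mathcal X$. Let $\Sigma_a:=\mathbb E_{z\sim\pi}[z^{\otimes a}(z^{\otimes a})^\top]$, and let $\Pi_a$ project onto its eigenvectors with eigenvalue at least $\lambda$. For $x\in\mathcal X$, define the following functions of $\theta$:

$$t:=\theta^\top x,\qquad g_a:=\frac1{a!}\langle\theta^{\otimes a},\Pi_ax^{\otimes a}\rangle,\qquad r_a:=\frac ta\,g_{a-1}-g_a,$$

$$G_x:=\sum_{a=0}^Jg_a+\sum_{\substack{a\ge1,\ b\ge0\\a+b\le J}}\binom{a+b}a^{-1}r_ag_b,\qquad H_x:=Je^S\sum_{a=1}^Jr_a^2.$$

Let $\eta:=\sum_{n>J}S^n/n!$. The next lemma shows that $H_x$ certifies the error of $G_x$.

**Lemma 2.** *For all $\|\theta\|_2\le S$ and $x\in\mathcal X$,*

$$|e^{\theta^\top x}-G_x(\theta)|\le H_x(\theta)+\eta.$$

*Moreover $\mathbb E_{x\sim\pi}H_x(\theta)\le4Je^{3S}\lambda$.*

Both $G_x$ and $H_x$ can be estimated, for all $x$ at once, from a single random query.

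**Lemma 3.** *Suppose $J\ge S$ and $56^J\eta\le1$, and let $V:=e^{CJ}d^2/\lambda^2\ge 56^{2J}$. The learner can draw a point $\xi\in\mathcal X$ together with weights $(W^G_x,W^H_x)_{x\in\mathcal X}$ such that, for $F\in\{G,H\}$, all $x$ and all $\|\theta\|_2\le S$,*

$$|W_x^F|\le V,\qquad\mathbb E(W_x^F)^2\le V,\qquad\big|\mathbb E[W_x^Fe^{\theta^\top\xi}]-F_x(\theta)\big|\le\sqrt V\,\eta.$$

Both lemmas are proved in Appendix B. The certificate is small only on average over $\pi$. To make it small everywhere, we run exponential weights (Auer et al., 2002) on the certificates themselves. Exponential weights with truncated kernel features also appear in Chatterji et al. (2019), under an eigenvalue decay assumption.

> **Algorithm 2: Learning with certificates.** Input: a net $\mathcal N$ and $J,\lambda,\zeta,n,n_0,L$.
>
> 1. Run Algorithm 1.
> 2. For $i=1,\dots,n$:
>    - Set $\pi_i(x)\propto\exp\big(\zeta\sum_{j<i}\hat H_j(x)\big)$ on $\mathcal N$.
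>    - Draw $\xi$ and the weights of Lemma 3 for $\pi_i$. Obtain $\hat Z(\xi),\hat Z_\rho(\xi)$ from Lemma 1.
>    - Set $\hat H_i(x)=W^H_x\hat Z(\xi)$, $\hat G_i(x)=W^G_x\hat Z(\xi)$ and $\hat G^\rho_i(x)=W^G_x\hat Z_\rho(\xi)$.
> 3. Output $\hat f(x)=\sum_i\hat G_i^\rho(x)\big/\sum_i\hat G_i(x)$, extended to $\mathcal X$ by nearest neighbours.

When more than $K$ rounds are available, a direct estimator takes over. It uses unbiased estimation of polynomials from Poisson counts, a standard tool in functional estimation (e.g. Wu and Yang, 2016).

**Lemma 4.** *Let $\mathcal A\subset\mathcal X$ be finite and $\varepsilon,\delta\in(0,1/2]$. Playing only in $\mathcal A$, the learner can estimate $f$ within $\varepsilon$ on all of $\mathcal A$, with probability at least $1-\delta$, in*

$$e^{CS}\,d\,(K+\varepsilon^{-2})\log\tfrac{Kd}{\varepsilon\delta}\,\log\tfrac{2|\mathcal A|}\delta$$

*rounds.*

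### 3.3 Regret analysis

Lemma 4 and the two upper bounds below are proved in Appendix C.

**Theorem 1.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. For all $\varepsilon,\delta\in(0,1/2]$, an algorithm returns $\hat f$ such that $\sup_{\mathcal X}|\hat f-f|\le\varepsilon$ with probability at least $1-\delta$, after at most*

$$e^{C_\gamma S}\Big(\frac d\varepsilon\Big)^\gamma\log^C\Big(\frac K\delta\Big)\cdot\min\Big\{\frac{d^2\sqrt K}{\varepsilon^2}+\frac{d^4}{\varepsilon^4},\ \ d^2K+\frac{d^2}{\varepsilon^2}\Big\}$$

*rounds. A maximiser of $\hat f$ is then $2\varepsilon$-optimal.*

Since $\min\{d^4/\varepsilon^4,d^2K\}\le d^3\sqrt K/\varepsilon^2$, the minimum in Theorem 1 is at most

$$2d^3\min\{K,\sqrt K/\varepsilon^2\}+d^2/\varepsilon^2.\tag{2}$$

**Theorem 2.** *For every $\gamma>0$, horizon $T$ and $\delta\in(0,1/2]$, an algorithm satisfies, with probability at least $1-\delta$,*

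$$\mathrm{Reg}_T\le\Big(e^{CS}d\sqrt T+e^{C_\gamma S}(dK)^\gamma\,dK^{1/6}\min\{T,d^2K\}^{2/3}\Big)\log^C\frac{KdT}\delta.$$

The lower bound, proved in Appendix D, applies to all adaptive algorithms.

**Theorem 3.** *For every $\gamma>0$ there is $c>0$ with the following property. Let $K\ge1/c$ be even and $d\ge K^\gamma$. Let $\mathcal X$ be the unit ball, let $S=1$, and let $\rho\in\{0,1\}^K$ have $K/2$ ones. For any algorithm that outputs $\hat x$ after $T$ rounds, there are parameters under which, with probability at least $1/4$,*

$$f_*-f(\hat x)\ge\begin{cases}c\min\{1,\ K^{1/4}/\sqrt T\}&\text{if }T\le cK,\\ c/\sqrt T&\text{otherwise.}\end{cases}$$

*For any algorithm and any $T$, there are also parameters under which*

$$\mathbb E\,\mathrm{Reg}_T\ge c\big(\sqrt T+\min\{T,\ K^{1/4}\sqrt T,\ K^{3/4}\}\big).$$

Thus, for $\varepsilon<c$, finding an $\varepsilon$-optimal action with probability $0.9$ takes $\Omega(\min\{K,\sqrt K/\varepsilon^2\}+1/\varepsilon^2)$ rounds. As $\gamma$ is arbitrary, the exponents of $K$ and $\varepsilon$ in (2) cannot be improved, whatever fixed power of $d$ one is willing to pay.

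#### 3.3.1 Proof Sketch of Theorem 1

The error of $G_x$ is a sum of products of *two* residuals $r_a$. This is why $\lambda\approx\varepsilon$ suffices in Lemma 2, where a plain projection would need $\lambda\approx\varepsilon^2$. The estimators then have variance $V\approx d^2/\varepsilon^2$, so exponential weights needs $n\approx V\log|\mathcal N|/\varepsilon^2\approx d^3/\varepsilon^4$ queries. By Lemma 1 the total number of rounds is about

$$dn_0+\frac{d^3}{\varepsilon^4}\Big(d+\frac K{n_0}\Big).$$

We conclude by taking $n_0\approx d\sqrt K/\varepsilon^2+d^3/\varepsilon^4$.

### 3.4 Bounded logits are not enough

The Euclidean bound on the $\theta_k$ cannot be replaced by a bound on the logits alone.

**Proposition 1.** *In the setting of Theorem 3, take instead the unit $\ell_1$-ball as $\mathcal X$ and $\theta_k\in\{\pm1\}^d$, so that still $|\theta_k^\top x|\le1$. For any algorithm and $T\le cK$, there are parameters under which $f_*-f(\hat x)\ge c$ with probability at least $1/4$.*

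## 4 Conclusion

An MNL bandit with $K$ unrelated outcomes becomes learnable when outcomes begin to repeat, long before they have all been seen. We determined the exponents of $K$ and $\varepsilon$ in the sample complexity. We also showed that the additive cost of the outcomes in the cumulative regret has an exponent between $3/4$ and $5/6$. Its exact value remains open, as do the optimal dependence on $d$ and $S$ and the case of non-convex action sets.

# APPENDIX

- Appendix A: Analysis of the Exploration Routine
- Appendix B: Analysis of the Certificates
- Appendix C: Proofs of the Upper Bounds
- Appendix D: Proofs of the Lower Bounds
- Appendix E: Auxiliary Result

## A Analysis of the Exploration Routine

We prove Lemma 1. Put $\beta':=e^{-C_0S}\beta$ for a large universal $C_0$. The constant in $L$ is chosen afterwards, so that every term of the form $e^{CS}L^CKd\,2^{-L}$ below is at most $\beta'$.

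**Step 1: Bias of the reference sample.** Clearly $\mathbb E\hat w_k=w_k$. For $u\in\mathcal X$ let $\varphi(s):=Kp_{su}(k)$. Since $\sum_kw_k\theta_k=0$, we have $\varphi'(0)=w_k\theta_k^\top u$.

For complex $|s|\le1/(4S)$, every $e^{s\theta_{k'}^\top u}$ is within $0.3$ of $1$. So $\varphi$ is analytic on this disc and bounded by $2e^S$. By Cauchy's estimates, its Taylor polynomial of degree $L$ has error at most $2e^S2^{-L}$ on $[0,1/(8S)]$. Hence $|\int\varphi\,d\omega-\varphi'(0)|\le2e^S\Omega2^{-L}$. Summing over the $u_l$ gives

$$|\mathbb E\hat t_k(v)-w_k\theta_k^\top v|\le\beta'.$$

**Step 2: The good event.** Let $\mathcal Q$ be a net of mesh $e^{-3S}\beta'$ with $\log|\mathcal Q|\le CdL$. For $z,v\in\mathcal Q$, the quantity $\sum_kp_z(k)\hat t_k(v)$ is a sum of independent terms indexed by $(l,i)$. Term $(l,i)$ is bounded by $e^{2S}\Omega|c_l(v)|/n_0$, and the squares of these bounds sum to at most $e^{4S}\Omega^2/n_0$. The same bound holds for $\sum_kp_z(k)\hat w_k$.

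By Hoeffding's inequality and $n_0\ge\Lambda d/\beta^2$, with probability at least $1-\delta/2$, for all $z,v\in\mathcal Q$,

$$\Big|\sum_kp_z(k)\hat w_k-m_0(z)\Big|\le2\beta',\qquad\Big|\sum_kp_z(k)\hat t_k(v)-m_1(z,v)\Big|\le2\beta'.$$

By Chernoff's bound, with probability at least $1-\delta/2$ no outcome occurs more than $M:=C(L+e^{2S}dn_0/K)$ times in the reference sample. We fix a sample with both properties.

**Step 3: Estimating $m_0$ and $m_1$.** Given $z,v\in\mathcal X$, round them to $\mathcal Q$. This changes $m_0$ and $m_1$ by at most $2\beta'$, since both are $S^2e^S$-Lipschitz in each argument. For a fresh $y\sim p_z$ we have $|\hat t_y(v)|\le K\Omega M/n_0$, and by Cauchy–Schwarz

$$\mathbb E\,\hat t_y(v)^2\le\frac{e^{2S}}K\Big(\frac{K\Omega}{n_0}\Big)^2M\sum_{l,i}c_l(v)^2\le U,$$

where $U:=e^{2S}\Omega^2KM/n_0\le e^{CS}L^C(d+K/n_0)$. As $\Omega\ge1$, both $\hat t_y(v)$ and $\hat w_y$ have absolute value and second moment at most $U$.

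Let $A(z)$ and $B(z,v)$ be averages of $\hat w_y$ and $\hat t_y(v)$, each over its own $\lceil Ce^{2S}UL\rceil$ fresh rounds. Their means are within $4\beta'$ of $m_0(z)$ and $m_1(z,v)$. Call an average *typical* if it is within $e^{-S}/2\le m_0(z)/2$ of its target. By Bernstein's inequality this fails with probability at most $2^{-L}$.

We clip $A(z)$ to $[e^{-S}/2,2e^S]$. Typical values are unchanged, so the mean moves by at most $\beta'$.

**Step 4: Reciprocal and exponential.** With $L':=\lceil4e^{2S}L\rceil$ independent copies $A_i$ of $A(z)$, set

$$I(z):=\frac1{2e^S}\sum_{r=0}^{L'}\prod_{i\le r}\Big(1-\frac{A_i}{2e^S}\Big).$$

Summing geometric series gives $0\le I(z)\le1/\min_iA_i\le2e^S$ and $|\mathbb EI(z)-1/m_0(z)|\le e^{CS}\beta'$.

Draw $s$ uniformly in $[0,1]$, and let $Y$ be $B(sx,x)I(sx)$ clipped to $[-3S,3S]$. Since $|m_1|\le Sm_0$, the unclipped product has absolute value at most $2S+1\le 3S$ when all its averages are typical. Its absolute value is always at most $2e^SU$. So $\mathbb EY$ is within $e^{CS}\beta'$ of the integral in (1).

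With independent copies $Y_i$ of $Y$, independent factors and a fresh $y\sim p_x$, define

$$\hat Z(x):=A(0)\,I(x)\sum_{r=0}^L\frac{Y_1\cdots Y_r}{r!},\qquad\hat Z_\rho(x):=\rho_y\hat Z(x).$$

Both are bounded by $4e^{5S}$. The mean of the sum is within $e^{6S}2^{-L}$ of $e^{\mathbb EY}$. By (1) and $Z_\rho=fZ$, both biases are at most $e^{CS}\beta'$, with $C$ independent of $C_0$. This is at most $\beta$ for large $C_0$. We used at most $e^{CS}L^2$ averages, which gives the stated number of rounds. ∎

## B Analysis of the Certificates

### B.1 Proof of Lemma 2

Write $\bar g_a:=a!\,g_a$ and $\bar r_a:=a!\,r_a=t\bar g_{a-1}-\bar g_a$. Since $\bar g_0=1$, telescoping gives

$$t^n=\bar g_n+\sum_{a=1}^n\bar r_a\,t^{n-a}.$$

Applying the same identity to each $t^{n-a}$ gives

$$t^n=\bar g_n+\sum_{a=1}^n\bar r_a\bar g_{n-a}+\sum_{\substack{a,b\ge1\\a+b\le n}}\bar r_a\bar r_b\,t^{n-a-b}.$$

Divide by $n!$ and sum over $n\le J$. The first two terms give $G_x$. Since $a!\,b!/n!\le1/(n-a-b)!$ and $|t|\le S$, the third contributes at most $e^S(\sum_a|r_a|)^2\le H_x$ in absolute value. The tail of the exponential series is at most $\eta$. This proves the first claim.

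Let $e_a:=t^a/a!-g_a=\langle\theta^{\otimes a},(I-\Pi_a)x^{\otimes a}\rangle/a!$. Since $(I-\Pi_a)\Sigma_a(I-\Pi_a)\preceq\lambda I$, we have $\|e_a\|_{L^2(\pi)}\le\sqrt\lambda S^a/a!$. From $r_a=e_a-(t/a)e_{a-1}$ we get $\|r_a\|_{L^2(\pi)}\le2\sqrt\lambda S^a/a!$. The second claim follows from $\sum_a(S^a/a!)^2\le e^{2S}$. ∎

### B.2 Proof of Lemma 3

**Step 1: Powers from exponentials.** Let $\mathcal S:=\{i/(4J):0\le i\le J\}$, with Lagrange basis $(\ell_s)_{s\in\mathcal S}$. The absolute values of the coefficients of $\ell_{i/(4J)}$ sum to at most

$$\frac{(5J)^J}{i!\,(J-i)!}\le(10e)^J\le28^J.$$

Let $q_a(s)$ be $J+1$ times the coefficient of degree $a$ in $\ell_s$, so $|q_a|\le56^J$. For $s$ uniform on $\mathcal S$, the map $P\mapsto\mathbb E[q_a(s)P(s)]$ returns the coefficient of degree $a$ of any polynomial of degree at most $J$. Hence, for $a\le J$ and $|h|\le S$,

$$\big|\mathbb E[q_a(s)e^{sh}]-h^a/a!\big|\le56^J\eta.\tag{3}$$

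**Step 2: Importance weights.** Let $\phi_a(x,z):=\langle x^{\otimes a},\Pi_a\Sigma_a^{\dagger}z^{\otimes a}\rangle$. For $z\sim\pi$,

$$g_a=\mathbb E\big[\phi_a(x,z)(\theta^\top z)^a/a!\big],\qquad|\phi_a|\le1/\lambda,\qquad\mathbb E\phi_a^2=\langle x^{\otimes a},\Pi_a\Sigma_a^\dagger x^{\otimes a}\rangle\le1/\lambda.$$

For $l$ uniform on $[2d]$ we have $t=\mathbb E[2d\,c_l(x)\,\theta^\top u_l]$. The factor $2d\,c_l(x)$ has absolute value and second moment at most $2d$.

**Step 3: The query.** Draw independently $z,z'\sim\pi$, uniform $l,l'\in[2d]$ and uniform $s_1,\dots,s_4\in\mathcal S$. Set

$$\xi:=s_1z+s_2z'+s_3u_l+s_4u_{l'}.$$

This point lies in $\mathcal X$, which is convex and contains $0$. To the product $g_ag_bt^{i+i'}$, with $a,b\le J$ and $i,i'\in\{0,1\}$, assign the weight

$$\phi_a(x,z)q_a(s_1)\cdot\phi_b(x,z')q_b(s_2)\cdot(2d\,c_l(x))^iq_i(s_3)\cdot(2d\,c_{l'}(x))^{i'}q_{i'}(s_4).$$

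Its absolute value and second moment are at most $4\cdot56^{8J}d^2/\lambda^2$.

Multiply this weight by $e^{\theta^\top\xi}$ and condition on $z,z',l,l'$. The expectation factorises into four terms, to which (3) applies. By Step 2, the full expectation is then within $(2d/\lambda)\cdot4(2e^S)^356^J\eta$ of $g_ag_bt^{i+i'}$.

Both $G_x$ and $H_x$ are linear combinations of such products, with coefficients of total absolute value at most $Ce^SJ^2$. Define $W^G_x$ and $W^H_x$ as the corresponding combinations of weights. As $J\ge S$, all three bounds follow. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 4

Apply Lemma 5 to $\{(x,1):x\in\mathcal A\}$. This gives $v_1,\dots,v_{2d+2}\in\mathcal A$ such that every $x\in\mathcal A$ equals $\sum_lc_lv_l$ with $\sum_lc_l=1$ and $\|c\|_2\le1$. Consequently, as a function of $k$,

$$p_x(k)\propto\prod_lp_{v_l}(k)^{c_l}.$$

Let $L:=\lceil C\log\frac{Kd}{\varepsilon\delta}\rceil$. Play each $v_l$ for $\lceil e^{CS}KL\rceil$ rounds, and let $\tilde p_{lk}$ be the empirical frequencies. With probability at least $1-\delta/2$, all the errors $e_{lk}:=p_{v_l}(k)/\tilde p_{lk}-1$ satisfy $|e_{lk}|\le1/4$. We condition on such frequencies.

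**Step 1: Estimating the powers.** Let $n:=e^{CS}(K+\varepsilon^{-2})$. For each $l$, play $L$ batches of $v_l$ with independent $\mathrm{Poisson}(n)$ sizes. The counts $N^i_{lk}$ of outcome $k$ in batch $i$ are independent Poisson variables. So $\hat e^{\,i}_{lk}:=N^i_{lk}/(n\tilde p_{lk})-1$ has mean $e_{lk}$ and variance at most $\sigma^2:=2e^{3S}K/n\le1/16$. Set

$$U_{lk}:=\tilde p_{lk}^{\,c_l}\sum_{r=0}^L\binom{c_l}r\hat e^{\,1}_{lk}\cdots\hat e^{\,r}_{lk}.$$

For $r\ge1$ we have $|\binom{c_l}r|\le|c_l|$, and the $r$-fold product has variance at most $r\sigma^28^{1-r}$. Hence $U_{lk}/p_{v_l}(k)^{c_l}$ has mean within $4^{-L}$ of $1$ and standard deviation at most $3|c_l|\sigma$.

The variables $R_k:=\prod_l\big(U_{lk}/p_{v_l}(k)^{c_l}\big)$ are independent. Since $\|c\|_2\le1$, they have mean within $Cd4^{-L}$ of $1$ and variance at most $C\sigma^2$.

**Step 2: Averaging over outcomes.** The learner computes

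$$\frac{\sum_k\rho_k\prod_lU_{lk}}{\sum_k\prod_lU_{lk}}=\frac{\sum_k\rho_kp_x(k)R_k}{\sum_kp_x(k)R_k}.$$

On the right, the numerator and denominator estimate $f(x)$ and $1$. Each has bias at most $Cd4^{-L}$ and variance at most $C\sigma^2\max_kp_x(k)\le Ce^{5S}/n$.

By Chebyshev's inequality, with probability at least $3/4$ the ratio is within $\varepsilon$ of $f(x)$ and the batches use at most twice their expected number of rounds. Repeat this $C\log(2|\mathcal A|/\delta)$ times, aborting overlong repetitions with the answer $0$, and take medians. The same rounds serve every $x$, and a union bound over $\mathcal A$ concludes. ∎

### C.2 Proof of Theorem 1

Let $\mathcal N$ be a net of mesh $\varepsilon/(2S)$ with $\log|\mathcal N|\le d\log(6S/\varepsilon)$. It suffices to reach accuracy $\varepsilon/2$ on $\mathcal N$. Lemma 4 gives the second term of the minimum. For the first we analyse Algorithm 2, with failure probability $2\delta$, and rescale $\delta$ at the end.

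**Step 1: Parameters.** Set

$$\alpha:=\frac\varepsilon{100},\qquad\lambda:=\frac\alpha{4Je^{3S}},\qquad\beta:=\frac\alpha{2\sqrt V},\qquad V':=16e^{10S}V,$$

$$\zeta:=\frac\alpha{V'},\qquad n:=\Big\lceil\frac{V'}{\alpha^2}\log\frac{7|\mathcal N|}\delta\Big\rceil,\qquad n_0:=\Big\lceil\frac{\Lambda d}{\beta^2}+\frac{d\sqrt K}{\varepsilon^2}\Big\rceil.$$

For $J\ge S$ we have $\beta\ge e^{-C_1J}\varepsilon^2/d$ with $C_1$ universal. Given $\gamma'>0$, take $D:=\exp(1+C_1+2/\gamma')$ and $J:=\lceil DS+\gamma'\log(d/\varepsilon)\rceil$. Then

$$\eta\le e^{DS}D^{-J}\le(e/D)^J\le e^{-C_1J}(\varepsilon/d)^2\le\beta.$$

In particular $56^J\eta\le1$, so Lemma 3 applies. We condition on a reference sample satisfying Lemma 1.

**Step 2: Concentration.** Let $G_{i,x}$ and $H_{i,x}$ be the functions built from $\pi_i$, and let $\mathbb E_i$ denote expectation given everything before iteration $i$. By Lemmas 1 and 3, the conditional means of $\hat H_i(x)$, $\hat G_i(x)$ and $\hat G^\rho_i(x)$ are within $\sqrt V(\beta+\eta)\le\alpha$ of

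$$\int H_{i,x}\,d\nu,\qquad\int G_{i,x}\,d\nu,\qquad\int G_{i,x}\,d\nu_\rho,$$

respectively. Each of these three estimators $X_i$ satisfies $|X_i|\le V'$ and $\mathbb E_iX_i^2\le V'$. Using $e^h\le1+h+h^2$ for $|h|\le1$,

$$\mathbb E_ie^{\pm\zeta X_i}\le1\pm\zeta\,\mathbb E_iX_i+\zeta\alpha.\tag{4}$$

Iterating (4) and applying Markov's inequality gives $|\frac1n\sum_i(X_i-\mathbb E_iX_i)|\le2\alpha$, except with probability $2e^{-n\zeta\alpha}$. With probability at least $1-6\delta/7$, this holds for all three estimators and all $x\in\mathcal N$.

**Step 3: All certificates are small.** Let $\Phi_i:=\sum_{x\in\mathcal N}\exp(\zeta\sum_{j\le i}\hat H_j(x))$. Lemma 2 gives $\sum_x\pi_i(x)\mathbb E_i\hat H_i(x)\le2\alpha$. By (4), $\mathbb E_i\Phi_i\le e^{3\zeta\alpha}\Phi_{i-1}$. Hence $\Phi_n\le e^{4n\zeta\alpha}$, except with probability $|\mathcal N|e^{-n\zeta\alpha}\le\delta/7$.

On this event, $\frac1n\sum_i\hat H_i(x)\le4\alpha$ for every $x\in\mathcal N$. Step 2 then gives

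$$\frac1n\sum_i\int H_{i,x}\,d\nu\le7\alpha.$$

**Step 4: Accuracy.** Integrate the first inequality of Lemma 2 against $\nu$ and against $\nu_\rho$, using $H_{i,x}\ge0$ and $0\le\nu_\rho\le\nu$. Together with Steps 2 and 3, this shows that $\frac1n\sum_i\hat G_i(x)$ and $\frac1n\sum_i\hat G^\rho_i(x)$ are within $11\alpha$ of $Z(x)$ and $Z_\rho(x)$. As $Z\ge1$ and $0\le f\le1$, we get $|\hat f-f|\le22\alpha/(1-11\alpha)\le\varepsilon/2$ on $\mathcal N$.

**Step 5: Counting the rounds.** Write $\lesssim$ for inequality up to a factor $e^{CJ}\log^C\frac{Kd}{\varepsilon\delta}$. We have $n\lesssim d^3/\varepsilon^4$, $\Lambda d/\beta^2\lesssim d^3/\varepsilon^4$ and $K/n_0\le\varepsilon^2\sqrt K/d$. The number of rounds is therefore at most

$$(2d+1)n_0+n\Lambda(d+K/n_0)\lesssim\frac{d^2\sqrt K}{\varepsilon^2}+\frac{d^4}{\varepsilon^4}.$$

Finally $e^{CJ}\le e^{C(DS+1)}(d/\varepsilon)^{C\gamma'}$, and we take $\gamma'$ to be a small multiple of $\gamma$. ∎

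### C.3 Proof of Theorem 2

Let $\mathcal A_0$ be a net of mesh $1/(ST)$ with $\log|\mathcal A_0|\le d\log(3ST)$. Set

$$T':=\min\{T,d^2K\},\qquad\varepsilon_0:=\min\{1/2,\ d(\sqrt K/T')^{1/3}\},\qquad\varepsilon_j:=2^{-j}\varepsilon_0.$$

We run phased elimination until round $T$. Phase $j$ estimates $f$ on $\mathcal A_j$ within $\varepsilon_j$, with failure probability $\delta/(2T)$. The set $\mathcal A_{j+1}$ keeps the actions whose estimate is within $2\varepsilon_j$ of the best. If all phases succeed, the best point of $\mathcal A_0$ survives, and every action of $\mathcal A_j$, $j\ge1$, has gap at most $8\varepsilon_j+1/T$.

Phase $0$ uses Theorem 1. If $\varepsilon_0=1/2$, we skip it and set $\mathcal A_1=\mathcal A_0$. Otherwise, by (2), its length is at most the prefactor of Theorem 1 times

$$3d^3\sqrt K/\varepsilon_0^2=3dK^{1/6}T'^{2/3},$$

and $d/\varepsilon_0\le dK$.

Phase $j\ge1$ uses Lemma 4 on $\mathcal A_j$. We pad it, within $\mathcal A_j$, to last at least $\varepsilon_j^{-2}$ rounds, so only phases with $\log(1/\varepsilon_j)\le C\log(2T)$ are reached. Its length is then at most $\Lambda'd^2(K+\varepsilon_j^{-2})$, with $\Lambda':=e^{CS}\log^C(KdT/\delta)$. These phases contribute regret at most

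$$1+8\sum_{j\ge1}\Big(\Lambda'\varepsilon_jT'+\min\Big\{\varepsilon_jT,\frac{\Lambda'd^2}{\varepsilon_j}\Big\}\Big)\le1+8\Lambda'\varepsilon_0T'+32d\sqrt{\Lambda'T}.$$

Since $\varepsilon_0T'\le dK^{1/6}T'^{2/3}$, the theorem follows. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

We use the original model of Section 1. We may assume $\gamma\le1/4$ and, by placing all the $\theta_k$ in a subspace, $d=\lceil K^\gamma\rceil$. Let $J:=\lceil1/\gamma\rceil$, so $d^J\ge K$. In this appendix constants may depend on $\gamma$, and $K$ is large.

Suppose first that $T\le cK$. Put $\varepsilon:=\min\{1,K^{1/4}/\sqrt T\}\ge K^{-1/4}$, and let $j\ge1$ be the integer with

$$d^{-j/2}<\varepsilon\le d^{-(j-1)/2}.$$

Then $j\le J/2+1\le J$. Put $\alpha:=c_1\varepsilon$ for a small constant $c_1$, on which the constants $C$ below do not depend.

**Step 1: The prior.** Let $\sigma$ be the law of one coordinate of a uniform point on the unit sphere. Let $\chi_1$ and $\chi_0$ be the probability measures $2^{1-J}\sum_i\binom Ji\delta_{i/J}$, summed over $J-i$ even and odd respectively. Their difference is a finite difference of order $J$. So they have the same moments of order less than $J$, and

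$$\int e^s\,d(\chi_1-\chi_0)=a:=2^{1-J}(e^{1/J}-1)^J>0.$$

Let $Q$ be the polynomial of degree less than $j$ with $\int_0^1h^iQ(h)\,dh=d^{i/2}\int s^i\,d\chi_0$ for all $i<j$. Inverting the Hilbert matrix gives $|Q|\le Cd^{(j-1)/2}$ on $[0,1]$.

The signed measure $\psi$ with density $\sqrt d\,Q(\sqrt d\,s)$ on $[0,d^{-1/2}]$ has the same moments of order less than $j$ as $\chi_0$ and $\chi_1$. On that interval $\sigma$ has density at least $\sqrt d/C$, so $|d\psi/d\sigma|\le Cd^{(j-1)/2}$. For small $c_1$,

$$\sigma_b:=\sigma+\alpha(\chi_b-\psi),\qquad b\in\{0,1\},$$

are therefore probability measures.

For a unit vector $v$, let $\nu_{v,b}$ be the law of $sv+\sqrt{1-s^2}\,v'$, where $s\sim\sigma_b$ and $v'$ is a uniform unit vector orthogonal to $v$. The prior draws $v$ uniformly, and then $\theta_k\sim\nu_{v,\rho_k}$ independently.

**Step 2: Moment generating functions.** Let $Z_{v,b}(x):=\int e^{\theta^\top x}d\nu_{v,b}$ and $Z_v:=(Z_{v,0}+Z_{v,1})/2$. Let $Z_\circ$ be the same transform of the uniform law on the sphere. Write $\|\cdot\|_v$ for the $L^2$ norm over uniform $v$. We claim that, for all $x\in\mathbb R^d$,

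$$\|Z_{v,b}(x)-Z_\circ(x)\|_v\le C\alpha\varepsilon\,e^{\|x\|},\qquad\|Z_{v,1}(x)-Z_{v,0}(x)\|_v\le C\alpha K^{-1/2}e^{\|x\|}.\tag{5}$$

Let $P_l$ be the orthogonal polynomials of $\sigma$, normalised by $P_l(1)=1$. We use three classical facts (Dai and Xu, 2013; Schoenberg, 1942).

- We have $|P_l|\le1$ on $[-1,1]$ and $\|P_l\|^2_{L^2(\sigma)}\le\binom{d+l-2}l^{-1}$. So $\|P_l\|_{L^2(\sigma)}\le Cd^{-i/2}$ whenever $i\le\min\{l,J\}$.
- For $r\ge0$, $e^{rs}=\sum_la_l(r)P_l(s)$ with $a_l(r)\ge0$ and $\sum_la_l(r)=e^r$.
- For a unit vector $u$, the mean over $v'$ of $P_l(u^\top(sv+\sqrt{1-s^2}\,v'))$ is $P_l(s)P_l(u^\top v)$.

For $x=ru$ they give

$$Z_{v,b}(x)-Z_\circ(x)=\alpha\sum_la_l(r)P_l(u^\top v)\int P_l\,d(\chi_b-\psi).$$

The integrals vanish for $l<j$. For $l\ge j$ they are at most $1+Cd^{(j-1)/2}\|P_l\|_{L^2(\sigma)}\le C$ in absolute value. Since $d^{-j/2}<\varepsilon$, this proves the first bound in (5). In $Z_{v,1}-Z_{v,0}$ only the degrees $l\ge J$ remain, which proves the second.

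**Step 3: An auxiliary experiment.** Let $h_v(\theta,x):=e^{\theta^\top x}/Z_v(x)\in[e^{-2},e^2]$. Consider a game of $n\le K/(2e^2)$ rounds in which playing $x$ reveals $K$ independent bits. Bit $k$ equals one with probability $h_v(\theta_k,x)/K$.

Fix a strategy. Let $\mathbb P_v$ be the law of the history when $\theta_k\sim\nu_{v,\rho_k}$. Let $\mathbb P_\circ$ be its law when the $\theta_k$ are uniform and $Z_\circ$ replaces $Z_v$. We show that

$$\mathbb E_v\,\mathrm{KL}(\mathbb P_\circ,\mathbb P_v)\le Cn\Big(\tau^2+\frac nK\tau'^2\Big),\qquad\tau:=\alpha K^{-1/2},\quad\tau':=\alpha\varepsilon,\tag{6}$$

where $\mathbb E_v$ averages over uniform $v$.

For actions $x_1,\dots,x_m$, let

$$M_{v,b}:=\int\prod_ih_v(\theta,x_i)\,d\nu_{v,b}=\frac{Z_{v,b}(\sum_ix_i)}{\prod_iZ_v(x_i)},$$

and define $M_\circ$ likewise. Since $Z_v(x_i),Z_\circ(x_i)\in[e^{-1},e]$, the first bound in (5) gives $\|M_{v,b}-M_\circ\|_v\le C\tau'e^{3m}$. For $m=0$ the difference is zero. For $m=1$ it equals $\pm(Z_{v,1}-Z_{v,0})/(2Z_v)$, which has norm at most $C\tau$.

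Under either law, the $\theta_k$ remain independent given the history, and hence so do the next $K$ bits. Fix a history before round $t$, the action $x_t$, and an index $k$. Let $\mathcal I$ be the set of past rounds in which bit $k$ was one, and let $m:=|\mathcal I|$. Under $\mathbb P_v$, this bit is next equal to one with probability $q_v/K$, where $q_v=A_v/D_v\in[e^{-2},e^2]$,

$$D_v:=\int\prod_{s\in\mathcal I}h_v(\theta,x_s)\prod_{s<t,\ s\notin\mathcal I}\Big(1-\frac{h_v(\theta,x_s)}K\Big)\,d\nu_{v,\rho_k}\ \ge\ \frac{e^{-2m}}2,$$

and $A_v$ has the extra factor $h_v(\theta,x_t)$. Thus

$$|q_v-q_\circ|\le2e^{2m}\big(|A_v-A_\circ|+e^2|D_v-D_\circ|\big).$$

Expand the second product in $D_v$ and $A_v$. The terms of order $r$ have coefficients of total absolute value at most $(n/K)^r/r!$. Each multiplies a moment $M_{v,\rho_k}$ of $m+r$ actions in $D_v$, and of $m+r+1$ actions in $A_v$. Therefore

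$$\|q_v-q_\circ\|_v\le\begin{cases}C(\tau+\tau'n/K)&\text{if }m=0,\\ C\tau'e^{5m}&\text{if }m\ge1.\end{cases}$$

The divergence between the two Bernoulli laws is at most $C(q_v-q_\circ)^2/K$. Under $\mathbb P_\circ$ the law of the history does not depend on $v$, and $|\mathcal I|=m$ has probability at most $(e^2n/K)^m/m!$. So each pair $(t,k)$ contributes at most $\frac CK(\tau^2+\tau'^2n/K)$ on average. The chain rule gives (6).

**Step 4: Simulating the bandit.** To simulate one bandit round at $x$, repeat $x$ in the auxiliary game until exactly one bit equals one, and report its index. Given the parameters, each attempt succeeds with probability at least $e^{-2}(1-e^2/K)^K\ge c_0$, a universal constant. The reported index has law proportional to

$$\frac{h_v(\theta_k,x)}{1-h_v(\theta_k,x)/K},$$

which is within $C/K$ of $p_x$ in total variation.

Take $n:=\lceil100T/c_0\rceil$, and output $0$ if the simulation has not finished after $n$ rounds. For small $c$ we have $n\le K/(2e^2)$. The simulated output is then within $0.01+CT/K\le0.02$ of the true output in total variation. Since $T^2\varepsilon^4\le K$, the right side of (6) is at most $Cc_1^2$.

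**Step 5: The optimum is missed.** Let $E_v$ be the event $Z_{v,1}(\hat x)-Z_{v,0}(\hat x)\ge\alpha a/(2e^2)$. The second bound in (5) and Chebyshev's inequality give $\mathbb E_v\mathbb P_\circ(E_v)\le C/K$. By Pinsker's inequality, $\mathbb E_v\mathbb P_v(E_v)\le1/4$ for small $c_1$.

Define

$$f_v:=\frac{Z_{v,1}}{2Z_v}=\frac12+\frac{Z_{v,1}-Z_{v,0}}{4Z_v}.$$

Since $Z_{v,1}(v)-Z_{v,0}(v)=\alpha a$, we have $f_v(v)\ge\frac12+\frac{\alpha a}{4e}$. Outside $E_v$ we have $f_v(\hat x)\le\frac12+\frac{\alpha a}{8e}$.

Apply Hoeffding's inequality to the numerator and denominator of $f$ on a net of mesh $1/K$. With probability at least $0.99$,

$$\sup_{\mathcal X}|f-f_v|\le C\sqrt{d\log K/K}=o(K^{-1/4})=o(\alpha).$$

Under the prior, we conclude that $f_*-f(\hat x)\ge\alpha a/(16e)$ with probability at least $1/2$. The same then holds for some fixed parameters.

**Step 6: The remaining claims.** For any $T$, consider the two instances $\theta_k=\pm\rho_ke_1/\sqrt T$, with a common sign. The divergence between the two histories is at most $1/2$, so their total variation distance is at most $1/2$. In one of them, with probability at least $1/4$, the first coordinate of $\hat x$ does not have the correct sign. This costs at least $c/\sqrt T$.

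For the cumulative bound, let $\hat x$ be a uniformly chosen action among those played. The two-point bound gives the term $\sqrt T$. Step 5, applied to the first $\min\{T,\lfloor cK\rfloor\}$ rounds, gives the other term. We take the larger of the two and decrease $c$. ∎

### D.2 Proof of Proposition 1

Keep $d$ and $J$ as above. Let $v$ be a uniform subset of $[d]$ of size $J$. Let $\nu_{v,b}$ be uniform on $\{\theta\in\{\pm1\}^d:\prod_{i\in v}\theta_i=2b-1\}$, and let the null law be uniform on $\{\pm1\}^d$. Then

$$Z_{v,b}(x)-Z_\circ(x)=(2b-1)\prod_{i\in v}\sinh x_i\prod_{i\notin v}\cosh x_i.$$

The absolute values of these terms sum over $v$ to at most $e^{\|x\|_1}$. Both norms in (5) are therefore at most

$$2\binom dJ^{-1/2}e^{\|x\|_1}\le CK^{-1/2}e^{\|x\|_1}.$$

Steps 3 and 4 apply with $\tau=\tau'=K^{-1/2}$. They give a divergence of at most $CT/K$, which is small for $T\le cK$. Step 5 applies with the action $\mathbf 1_v/J$ in place of $v$, and the constant $2\sinh(1/J)^J$ in place of $\alpha a$. ∎

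## E Auxiliary Result

**Lemma 5** (Volumetric spanners; see Hazan and Karnin, 2016, and Bhaskara et al., 2023). *Every nonempty compact $\mathcal A\subset\mathbb R^D$ contains $u_1,\dots,u_{2D}$, not necessarily distinct, such that each $x\in\mathcal A$ equals $\sum_lc_lu_l$ with $\|c\|_2\le1$.*

*Proof.* Work in the span of $\mathcal A$, and choose the $u_l$ to maximise $\det M$, where $M:=\sum_lu_lu_l^\top$. For $x\in\mathcal A$ let $M':=M+xx^\top$. Removing one vector $u$ from the $2D+1$ that form $M'$ multiplies its determinant by $1-u^\top M'^{-1}u$. By maximality, $x$ has the smallest value of $u^\top M'^{-1}u$ among them. These values sum to at most $D$, so $x^\top M'^{-1}x<1/2$, and hence $x^\top M^{-1}x\le1$. Take $c_l:=u_l^\top M^{-1}x$. ∎
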